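\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}
\title{Choosing a Champion from the Standings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study competitions among $N$ ranked teams in which the weaker side wins each game with a fixed probability $0<q<1/2$. There are $k$ preliminary rounds and a final, with $k$ fixed, and the organizer sees only how many games each team won in each round. Schedules and decision rules are otherwise arbitrary. We prove that the optimal exponent of the number of games needed to crown the best team is $3$, $9/5$ and $27/23$ for $k=0,1,2$, and $1$ for all $k\geq3$. With $N^c$ games, where $c>1$ is below this threshold, the best attainable rank of the champion has exponent $(3-c)/4$, $(9-5c)/12$ and $(27-23c)/40$, respectively. For elimination formats in which the survivors play equally often, or are placed by a random draw, we prove that the exponents $[1-(2/3)^{k+1}]^{-1}$ of Ben-Naim and Hengartner are optimal for every $k$. The lower bounds rest on an entropy inequality that limits how strongly the standings of any schedule can depend on the ranking.
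\end{abstract}
\maketitle

\section{Introduction}

Most competitions are decided by a table. Leagues and group stages record how many games each team has won and discard who beat whom. Much of statistical ranking does the same. The Bradley--Terry likelihood \cite{bt} depends on the results only through the schedule and the win totals, and hence so does every rule based on that likelihood.

Ben-Naim and Hengartner \cite{bh} asked how many games it takes to find the best of $N$ teams when upsets occur with a fixed probability; see also \cite{bhrv}. Their scaling analysis gives $N^3$ games for a league with random opponents. With $k$ preliminary rounds, each followed by a cut, it gives
\begin{equation}\label{gamma}
T\sim N^{\gamma_k},\qquad \gamma_k=\frac{1}{1-(2/3)^{k+1}} .
\end{equation}
These exponents come from tuning the sizes of the cuts in one family of formats. They leave open whether other schedules, or other ways of reading the tables, could do better.

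Much is known when the organizer sees individual results. Then $O(N)$ games suffice \cite{frpu}, three rounds suffice for $N^{1+o(1)}$ games \cite{bmw}, and the trade-off between rounds and games near linear cost has been studied in detail \cite{cmm}. That theory does not measure what is lost by keeping only the table. Counting wins is nearly optimal in models where rank is defined by the average winning probability \cite{sw,hsrw}, and the winner of a Bradley--Terry round robin is analyzed in \cite{cdl}. We know of no earlier superlinear lower bound for three or more rounds of arbitrary schedules in the model of \cite{bh}.

In this paper we find the optimal exponents among all formats that use only tables. For fair elimination formats, defined below, the exponents (\ref{gamma}) cannot be improved. Without fairness, $3$ and $9/5$ remain optimal, but $27/19$ drops to $27/23$, and three preliminary rounds already give exponent $1$. More generally, a budget of $N^c$ games with $c>1$ buys a champion of rank about $N^{\nu_k}$ and no better, where
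\begin{equation}\label{nu}
\nu_0=\frac{3-c}{4},\qquad \nu_1=\frac{9-5c}{12},\qquad \nu_2=\frac{27-23c}{40},
\end{equation}
as long as this exponent is positive.

\section{Competition formats}

The $N$ teams have distinct ranks, with rank $1$ the best. The ranking is uniformly random and unknown. Given the ranking, games are independent, and the better team wins with probability $p=1-q$. The number $0<q<1/2$ is fixed and known.

A {\it schedule} is a finite multigraph without loops whose vertices are teams and whose edges are games. Its {\it table} is the vector listing the number of wins of each team. A {\it format} with $k$ preliminary rounds has $k+1$ rounds in all. Before each round the organizer chooses a schedule, using the earlier schedules, the earlier tables and random coins in any way. After the last table the organizer names a champion. The format has {\it budget} $T$ if it never uses more than $T$ games in total.

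An {\it elimination format} keeps a set of survivors that can only shrink, and only survivors may play or be crowned. We consider two notions of fairness.
\begin{itemize}
\item {\it Equal games.} In each round all survivors play the same number of games. The pairings may depend on the past in any way.
\item {\it Open draw.} In each round the organizer chooses any multigraph with as many vertices as there are survivors. The survivors are then assigned to its vertices uniformly at random.
\end{itemize}

Below, $C$ denotes constants that do not depend on $N$ or on the format. We write $X\lesssim Y$ for $X\leq C(\ln N)^CY$, and ``with high probability'' means with probability tending to $1$ as $N\to\infty$.

\begin{theorem}\label{fair}
Fix $k\geq0$ and $0<\eta<1$, and let $N$ be large. Consider an elimination format with $k$ preliminary rounds and budget $T$ that crowns the best team with probability at least $\eta$. If it has an open draw, then $T\geq N^{\gamma_k}/C$. If it has equal games, then $T\geq N^{\gamma_k}/(C\ln^4N)$. Conversely, a format with both properties reaches probability $\eta$ with budget $CN^{\gamma_k}$.
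\end{theorem}

\begin{theorem}\label{all}
Fix $k\geq0$, $c>1$ and $\epsilon>0$. Consider all formats with $k$ preliminary rounds and budget $N^c$.

(a) Suppose $k\leq2$ and $\nu_k>0$. In every format the champion has rank at least $N^{\nu_k-\epsilon}$ with high probability. In some format the champion has rank at most $N^{\nu_k+\epsilon}$ with high probability.

(b) Suppose $k\leq2$ and $\nu_k<0$, or $k\geq3$. Then some format crowns the best team with high probability.
\end{theorem}

No exponent below $1$ is possible. At most $2T+1$ teams ever play or are named, and teams that have not yet played are exchangeable, so the best team is crowned with probability at most $(2T+1)/N$. Table I collects the resulting exponents.

\begin{table}[h]
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$k$&0&1&2&3&4\\
\hline
fair elimination formats&\ $3$\ &\ $9/5$\ &\ $27/19$\ &\ $81/65$\ &\ $243/211$\ \\
all formats&$3$&$9/5$&$27/23$&$1$&$1$\\
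\hline
\end{tabular}
\caption{Optimal exponents of the number of games needed to find the best team from tables, with $k$ preliminary rounds.}
\end{table}

\section{League tables}

We first bound how much one table can reveal. The lemma below gives each game a weight, which bounds the effect of reversing its favorite. It holds for every schedule, with no assumption on degrees or connectivity.

\begin{lemma}\label{root}
Let $\kappa=8/q$. The games $e$ of any schedule have weights $\delta_e\in[0,1]$, depending only on the multigraph and on $q$, with the following properties.

(i) For any two rankings, the total variation distance between the laws of the table is at most the total weight of the games whose favorites differ.

(ii) The games played within any set of $n$ teams satisfy $\sum_e\delta_e^2\leq\kappa n$.

(iii) One team in each game can be named its host, and the other its guest, so that the games hosted by any one team satisfy $\sum_e\delta_e^2\leq2\kappa$.
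\end{lemma}

By the Cauchy--Schwarz inequality, at most $T$ games among $n$ teams have total weight
\begin{equation}\label{sqrt}
\sum_e\delta_e\leq\sqrt{\kappa nT}.
\end{equation}

The proof bounds distances by increments of entropy, a device familiar from random walks \cite{bdky}, and compares the entropy with a Laplacian determinant. Such determinants also appear in the enumeration of orientations of well-connected graphs \cite{iim}. We use two standard facts \cite{ct}. Relative entropy is at least twice the squared total variation distance (Pinsker's inequality), and the Gaussian has the largest differential entropy for a given covariance.

\medskip
\pf Let $G$ be the set of games. For $H\subseteq G$, let $Z_H$ be the table obtained by deciding the games of $H$ with fair coins. For a game $e\notin H$ between $u$ and $v$, let $d(e,H)$ be the total variation distance between $Z_H+\one_u$ and $Z_H+\one_v$, where $\one_u$ is a unit vector. Adding independent noise cannot increase this distance, so $d(e,H)$ is nonincreasing in $H$. Let $G_\xi$ contain each game independently with probability $\xi$, and define
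\[
\delta_e=\E\, d(e,G_{2q}\setminus e).
\]

A game can be played as follows: with probability $2q$ toss a fair coin, and otherwise let the favorite win. Assign a favorite to each game arbitrarily, and reverse the favorite of one game $e$. Given the set $H$ of other games decided by coins, the two laws of the table are at distance $(p-q)\,d(e,H)$. Averaging over $H$ and reversing games one at a time proves (i).

For (ii), deleting games can only increase the remaining weights, so we may assume that there are only $n$ teams. Let $h(H)$ be the Shannon entropy of $Z_H$. The law of $Z_{H\cup e}$ is the average of two translates of the law of $Z_H$, and each translate is at distance $d(e,H)/2$ from this average. The increment $h(H\cup e)-h(H)$ is the mean relative entropy of the translates with respect to their average. By Pinsker's inequality it is at least $d(e,H)^2/2$. Hence, for $\xi\leq2q$,
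\[
\frac{d}{d\xi}\,\E\,h(G_\xi)=\sum_e\E\big[h(G_\xi\cup e)-h(G_\xi\setminus e)\big]\geq\frac12\sum_e\delta_e^2 ,
\]
where we used Jensen's inequality and the monotonicity of $d$. Integration from $q$ to $2q$ gives
\begin{equation}\label{incr}
\frac q2\sum_e\delta_e^2\leq \E\,h(G_{2q})-\E\,h(G_q).
\end{equation}

Put $b_e=\one_u-\one_v$, $L_H=\sum_{e\in H}b_eb_e^{\top}$ and $\Phi(H)=\frac12\ln\det(I+L_H)$. We claim that
\begin{equation}\label{det}
\Phi(H)-2n\leq h(H)\leq\Phi(H)+n .
\end{equation}
For the upper bound, add to $Z_H$ an independent uniform point of the unit cube. The sum has differential entropy $h(H)$ and covariance $L_H/4+I/12$, which is at most $(I+L_H)/4$. Thus $h(H)\leq\Phi(H)+\frac n2\ln(\pi e/2)$.

For the lower bound, Fourier inversion gives, for every $z$,
\[
\Pr(Z_H=z)\leq\frac1{(2\pi)^n}\int_{[-\pi,\pi]^n}\prod_{uv\in H}\Big|\cos\frac{\varphi_u-\varphi_v}2\Big|\,d\varphi .
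\]
Each factor is at most $e^{-\Delta^2/8}$, where $\Delta$ is the distance from $\varphi_u$ to $\varphi_v$ on the circle. Set $y_u=|\varphi_u|$, so that $\Delta\geq|y_u-y_v|$. Then
\[
\Pr(Z_H=z)\leq\frac1{\pi^n}\int_{[0,\pi]^n}e^{-y^\top L_Hy/8}\,dy
\leq\frac{e^{\pi^2n/8}}{\pi^n}\int_{\mathbb R^n}e^{-y^\top(I+L_H)y/8}\,dy
=\Big(e^{\pi^2/8}\sqrt{8/\pi}\Big)^ne^{-\Phi(H)} .
\]
The right side is at most $e^{2n-\Phi(H)}$. Entropy is at least minus the logarithm of the largest probability, and (\ref{det}) follows.

It remains to bound the growth of $\Phi$. For $e\in H$ put $\tau_e=b_e^\top(I+L_H)^{-1}b_e$. Since $I+L_H\geq I+b_eb_e^\top$, we have $\tau_e\leq2/3$. Therefore
\[
\Phi(H)-\Phi(H\setminus e)=-\tfrac12\ln(1-\tau_e)\leq\tau_e .
\]
Also $\sum_{e\in H}\tau_e={\rm tr}\,[L_H(I+L_H)^{-1}]\leq n$. It follows that
\[
\xi\,\frac{d}{d\xi}\,\E\,\Phi(G_\xi)=\E\sum_{e\in G_\xi}\big[\Phi(G_\xi)-\Phi(G_\xi\setminus e)\big]\leq n .
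\]
By (\ref{det}), the right side of (\ref{incr}) is at most $3n+n\ln2\leq4n$. This proves (ii).

By (ii), every nonempty set of teams has a member whose games within the set satisfy $\sum\delta_e^2\leq2\kappa$. Start with all teams, let such a member host these games, remove it, and repeat. This proves (iii). \done

\section{Successive rounds}

Later schedules depend on earlier tables, so the organizer can try to bring strong teams together. We now bound how well this can be done. We assume $N\leq T\leq N^3$, which covers every case needed for the lower bounds.

Generate the ranking by giving each team $v$ an independent {\it position} $x_v$, uniform in $[0,N]$, with smaller positions better. We call the teams with $x_v\leq R$ the {\it top $R$}. Their expected number is $R$.

We shall discard rare runs in which a very strong team receives very many games. For each round $r$ fix a nondecreasing function $t_r(x)$, the {\it cap}, which may be infinite. Let $\Gamma_r$ be the event that in each round $s\leq r$, each team $v$ is scheduled for at most $t_s(x_v)$ games. The caps belong to the analysis and do not constrain the format. Define
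\begin{equation}\label{eps}
A_r(R)=\E\big[\one_{\Gamma_r}\times\text{weight of the games of round $r$ within the top $R$}\big],\qquad
\varepsilon_r(R)=\frac2R\sum_{s=1}^rA_s(R).
\end{equation}
The {\it record} $Y_r$ consists of everything the organizer has seen or decided before round $r+1$ is played. It includes the schedule of round $r+1$, or the name of the champion if $r=k+1$.

A team can be moved past others without detection if its games against them have little weight. For individually observed comparisons this is a standard principle; see \cite{bmw}. We need the following form.

\begin{lemma}\label{move}
For each team $v$, let $f_v\in[0,1]$ be a function of $Y_r$ and of the positions of the other teams. Let $\Gamma$ be $\Gamma_r$ or $\Gamma_{r+1}$. For $0<a\leq R\leq N$,
\begin{equation}\label{moveeq}
\frac1a\,\E\Big[\one_\Gamma\sum_{v:\,x_v\leq a}f_v\Big]\leq\frac1R\,\E\Big[\one_\Gamma\sum_{v:\,x_v\leq R}f_v\Big]+\varepsilon_r(R).
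\end{equation}
\end{lemma}

\pf Fix $v$ and the other positions. Compare a first run with $x_v=z\leq a$ and a second run with $x_v=Rz/a$. Use the same coins for the organizer, and couple each table optimally as long as the records agree. Favorites differ only in games between $v$ and the top $R$.

Suppose that the first run lies in $\Gamma$. If the records $Y_r$ agree, then $f_v$ is the same in both runs. The second run also lies in $\Gamma$, because the caps are nondecreasing. Otherwise the records first differ at the table of some round $s\leq r$, and for the same reason the second run lies in $\Gamma_s$. By Lemma \ref{root}(i), for each $s$ this has probability at most
\[
\E\big[\one_{\Gamma_s}\times\text{weight of the games of round $s$ between $v$ and the top $R$}\big],
\]
computed in the second run. Average over $z\in[0,a]$, over the other positions, and over $v$. Each game within the top $R$ is counted twice, so the errors add up to $\varepsilon_r(R)$. \done

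Let $1\leq M\leq N$ and $\alpha\geq1$. We say that the format has {\it scale} $(M,\alpha)$ after round $r$ if
\[
\varepsilon_r(R)\leq(R/M)^\alpha\qquad\text{for }1\leq R\leq M .
\]
Informally, the organizer has not yet resolved the top $M$. In that case, any set $S$ of at most $l$ teams determined by $Y_r$ satisfies
\begin{equation}\label{set}
\E\big[\one_{\Gamma_r}\,\#\{v\in S:x_v\leq a\}\big]\leq2a\,(l/M)^{\alpha/(\alpha+1)}\qquad\text{for all }a>0 .
\end{equation}
This is trivial if $l<1$ or $l\geq M$. Otherwise let $R=(lM^\alpha)^{1/(\alpha+1)}$. If $a\leq R$, apply (\ref{moveeq}) to the indicator of $S$. If $a>R$, the count is at most $l\leq al/R$.

To pass to the next round we must move both teams of a game. Moving each of them in a single step loses too much. We move them alternately, keeping their ranges in a ratio suited to the weight of the game.

\begin{lemma}\label{pair}
Suppose that the format has scale $(M,\alpha)$ after round $r-1$. For $1\leq R\leq M$ and $Z\geq R$,
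\begin{equation}\label{paireq}
A_r(R)\leq CR^2\ln^2N\left[\frac{\sqrt{t_r(R)}\;Z^{\alpha-1}}{M^\alpha}+\frac{\sqrt{TM}}{Z^2}\right].
\end{equation}
\end{lemma}

\pf Put $t=\min(t_r(R),T)$. If $t<1$ then $A_r(R)=0$, so assume $t\geq1$. Keep only the games of round $r$ in which both teams have at most $t$ games in that round. This selection depends on the schedule alone, and on $\Gamma_r$ it includes all games within the top $R$.

Sort the kept games into $O(\ln N)$ classes, indexed by $\lambda=1,2,4,\dots$. Class $1$ has $\delta_e\leq1/\sqrt t$, and class $\lambda\geq2$ has $\lambda/(2\sqrt t)<\delta_e\leq\lambda/\sqrt t$. Put $D=4\kappa\sqrt t$. Within class $\lambda$, a team is the guest in games of total weight at most $\lambda\sqrt t\leq D\lambda$. It is the host in games of total weight at most $D/\lambda$, by Lemma \ref{root}(iii) for $\lambda\geq2$ and directly for $\lambda=1$.

Fix a class and define
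\[
B(x,y)=\frac1{xy}\,\E\big[\one_{\Gamma_r}\times\text{weight of its games with host in the top $x$ and guest in the top $y$}\big].
\]
We must bound $B(R,R)$. Apply Lemma \ref{move} after round $r-1$, with $f_v$ equal to $\lambda/D$ times the weight that $v$ hosts against the top $y$. Do the same for guests, with the factor $1/(D\lambda)$. For $1\leq x\leq x'\leq M$ and $1\leq y\leq y'\leq M$ we get
\begin{equation}\label{steps}
B(x,y)\leq B(x',y)+\frac{D}{\lambda y}\Big(\frac{x'}M\Big)^\alpha,\qquad
B(x,y)\leq B(x,y')+\frac{D\lambda}{x}\Big(\frac{y'}M\Big)^\alpha .
\end{equation}

Let $\mu=\lambda^{2/(\alpha+1)}$. Starting from $(R,R)$, increase $x$ until $x=\mu y$, and then follow this line outward. Stop as soon as $x=M$ or $xy=Z^2$, even if the line has not been reached. Put $Q=DZ^{\alpha-1}/M^\alpha$. Along the path $y\leq x\leq\mu y$, so
\begin{equation}\label{cost}
\frac{D}{\lambda y}\Big(\frac xM\Big)^\alpha=\frac{D\,(xy)^{(\alpha-1)/2}}{M^\alpha}\Big(\frac x{\mu y}\Big)^{(\alpha+1)/2}\leq Q .
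\end{equation}
On the line $x=\mu y$, the quantity $(D\lambda/x)(y/M)^\alpha$ has the same value.

By (\ref{steps}), the horizontal part of the path costs at most $Q$. Cut the rest into $O(\ln N)$ pieces on each of which $y$ at most doubles. Moving first the host and then the guest costs at most $2Q+Q$ per piece.

If the path ends with $x=M$, the bound on hosted weight and (\ref{cost}) give $B(x,y)\leq D/(\lambda y)\leq Q$. If it ends with $xy=Z^2$, apply (\ref{sqrt}) to the top $x$. Jensen's inequality then gives $B(x,y)\leq\sqrt{\kappa TM}/Z^2$. Summing $R^2B(R,R)$ over the classes proves the lemma. \done

\section{Fair elimination}

We now prove Theorem \ref{fair}, beginning with the lower bounds. Put $T'=C_0T$ for an open draw and $T'=C_0T\ln^4N$ for equal games, where $C_0\geq4$ is a large constant. Define
\begin{equation}\label{rec}
M_0=N,\qquad M_r=M_{r-1}^{3/2}/\sqrt{T'} ,
\end{equation}
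so that $M_r\leq M_{r-1}/2$. We show that $M_{k+1}$ is bounded by a constant. For this we may assume $M_{k+1}\geq1$.

Modify the format so that it gives up before round $r$ if fewer than $\theta M_{r-1}$ teams survive. Here $\theta$ is a small constant, chosen below in terms of $k$ and $\eta$ only. We claim that the modified format has scale $(M_r,1)$ after round $r$. This is clear for $r=0$. Assume it for $r-1$, write $M=M_{r-1}$, and let $1\leq R\leq M$.

For an open draw we use infinite caps. Suppose that $n\geq\max(2,\theta M)$ teams survive, and that the top $R$ has $X$ members. A given edge of the chosen multigraph receives two of these with probability at most $2X(X-1)/n^2$. Since $\E X(X-1)\leq R^2$, Eq.~(\ref{sqrt}) gives
\[
A_r(R)\leq2R^2\sqrt{\kappa T}\,(\theta M)^{-3/2}.
\]
For equal games, the constant cap $t_r=2T/(\theta M)$ is never exceeded. Lemma \ref{pair} with $\alpha=1$ and $Z\to\infty$ gives
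\[
A_r(R)\leq CR^2\ln^2N\,\sqrt{T/\theta}\;M^{-3/2}.
\]
In both cases $2A_r(R)/R\leq R/(2M_r)$ once $C_0$ is large enough. As $R/M\leq R/(2M_r)$, the claim follows.

The best team has position above $a$ with probability at most $e^{-a}$. By (\ref{set}), a set of at most $l$ teams determined by $Y_r$ therefore contains the best team with probability at most
\begin{equation}\label{best}
\inf_{a>0}\Big[e^{-a}+2a\sqrt{l/M_r}\Big].
\end{equation}
This tends to zero with $l/M_r$. Choose $\theta$ so that (\ref{best}) is at most $\eta/(2k+2)$ when $l=\theta M_r$. Giving up then lowers the success probability by at most $\eta/2$ in total.

The modified format thus succeeds with probability at least $\eta/2$. Taking $l=1$ and $r=k+1$ in (\ref{best}) forces $M_{k+1}\leq C$. On the other hand, (\ref{rec}) gives
\[
T'/M_{k+1}=(T'/N)^\beta,\qquad\beta=(3/2)^{k+1}.
\]
Hence $T'\geq N^{\beta/(\beta-1)}/C=N^{\gamma_k}/C$, which proves both lower bounds.

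For the upper bound we use the field sizes of \cite{bh}, with groups in place of random opponents. Put $T_0=N^{\gamma_k}$ and $N_r=\lceil T_0(N/T_0)^{(3/2)^r}\rceil$, so that $N_0=N$ and $N_{k+1}=1$. In round $r$, split the $N_{r-1}$ survivors at random into $N_r$ groups of size $g$ or $g+1$. Here $g=\lfloor N_{r-1}/N_r\rfloor$, which is at least $2$ for large $N$.

Fix an integer $J$. Each pair within a group plays $m$ games, where $m=Jg$ in groups of size $g$ and $m=J(g-1)$ in groups of size $g+1$. Every team then plays $Jg(g-1)$ games. One team with the most wins advances from each group. The round costs at most $JN_{r-1}^3/N_r^2\leq8JT_0$ games.

A team that ranks $i$ places below the best team within its group has $(p-q)mi$ fewer expected wins. It can match the best team only if one of the two scores deviates by half this amount. By Hoeffding's inequality, the best team is eliminated in a given round with probability at most
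\begin{equation}\label{group}
\sum_{i\geq1}2\exp\big[-(p-q)^2Ji^2/6\big].
\end{equation}
A large constant $J$ completes the proof of Theorem \ref{fair}. With $J=\lceil\ln N\rceil$ the best team wins with high probability, which also proves Theorem \ref{all}(b) for $k=0,1$.

\section{Imperfect champions}

We next prove the lower bound in Theorem \ref{all}(a). Let $T=N^c$ and $\nu_k>0$, and note that $\nu_0>\nu_1>\nu_2$. A general format may give a few teams enormous numbers of games. By (\ref{set}), however, these few teams are unlikely to be very strong.

To make this precise, suppose that the format has scale $(M,\alpha)$ after round $r-1$. Choose the cap
\begin{equation}\label{cap}
t_r(x)=\frac{2T}{M}\big[\max(x,1)\ln^2N\big]^{(\alpha+1)/\alpha}.
\end{equation}
For $a=1,2,4,\dots$, at most $2T/t_r(a)$ teams play more than $t_r(a)$ games in round $r$. By (\ref{set}), the probability that $\Gamma_{r-1}$ holds and one of these teams lies in the top $2a$ is at most $4/\ln^2N$. Every violation of the cap is of this kind for one of $O(\ln N)$ values of $a$. Thus
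\begin{equation}\label{rare}
\Pr(\Gamma_{r-1}\setminus\Gamma_r)\leq C/\ln N .
\end{equation}

{\it First round.} Take $t_1=\infty$. The schedule is independent of the positions, so (\ref{sqrt}) gives
\begin{equation}\label{A1}
A_1(R)\leq\sqrt{\kappa NT}\,(R/N)^2=\sqrt\kappa\,(R/N^{\nu_0})^2 .
\end{equation}
The format therefore has scale $(M_1,1)$, where now $M_1=N^{2\nu_0}/(2\sqrt\kappa)$.

{\it Second round, for $k\geq1$.} The cap (\ref{cap}) satisfies $t_2(R)\lesssim TR^2/M_1$. Lemma \ref{pair} with $Z\to\infty$ gives, for $1\leq R\leq M_1$,
\begin{equation}\label{A2}
A_2(R)\lesssim R^3\sqrt T\,M_1^{-3/2}\lesssim(R/N^{\nu_1})^3 .
\end{equation}
Since $3\nu_1\leq2\nu_0$, Eqs.~(\ref{A1}) and (\ref{A2}) give $\varepsilon_2(R)\lesssim R^2/N^{3\nu_1}$. The format has scale $(M_2,2)$, with $M_2=N^{3\nu_1/2}/(\ln N)^C$.

{\it Third round, for $k=2$.} Now $t_3(R)\lesssim TR^{3/2}/M_2$. Take $Z=M_2/R^{1/4}$, which is allowed for $1\leq R\leq M_2^{4/5}$. This balances the two terms of (\ref{paireq}), and
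\begin{equation}\label{A3}
A_3(R)\lesssim R^{5/2}\sqrt T\,M_2^{-3/2}\lesssim(R/N^{\nu_2})^{5/2}.
\end{equation}

Finally, set $R=N^{\nu_k}$, which lies in all the required ranges. Then $A_s(R)\lesssim1$ for $s\leq k+1$. We may assume $\epsilon<\nu_k$. Apply Lemma \ref{move} with $a=2N^{\nu_k-\epsilon}$ and with $f_v$ the indicator that $v$ is crowned:
\[
\Pr\big(\Gamma_{k+1}\text{ holds and the champion is in the top }a\big)\leq\frac aR\Big[1+2\sum_{s\leq k+1}A_s(R)\Big]\lesssim N^{-\epsilon}.
\]
By (\ref{rare}), $\Gamma_{k+1}$ holds with high probability. Also, with high probability the top $a$ contains at least $a/2$ teams. The champion therefore has rank at least $N^{\nu_k-\epsilon}$ with high probability.

\section{Optimal formats}

It remains to construct formats that meet these bounds. As in randomized parallel selection \cite{rr,bmw}, many candidates are tested against a small set of pivots. The new difficulty is that each candidate reports only one total.

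It is enough to use $\lesssim T=N^c$ games, since lowering $c$ slightly absorbs the logarithms. We may assume $1<c<3$, and $c<9/5$ when $k\geq2$. If one of the high-probability events below fails and the budget would be exceeded, the format stops and names any team.

\subsection{Screening}

Suppose that a candidate picks $j$ pivots, plays each of them $m=\lceil Cj\ln N\rceil$ times, and has no other games in the round. If $i$ of these pivots are better than the candidate, its expected score is $m[pj-(p-q)i]$. By Hoeffding's inequality the score determines $i$, except with probability $N^{-2}$. In particular the table shows whether the candidate is {\it clean}, meaning better than every pivot it picked. This costs $O(j^2\ln N)$ games. The scores of the pivots are never used, so a pivot may serve in several screenings at once.

Before play, divide the teams independently into five pools $K_1,\dots,K_5$. A team joins $K_i$ with probability $(\ln N)^{-2(5-i)}$ for $i\leq4$, and joins $K_5$ otherwise. With high probability, the best member of each pool is better than all members of the earlier pools. In particular the best team lies in $K_5$.

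A {\it field} of a pool is a nonempty set of its members that are better than all its other members. A {\it $(b,R)$-list} is a set of $\lesssim b$ teams, at least one of which has rank $\lesssim R$.

\begin{lemma}\label{screen}
Suppose that the organizer knows a field $F$ of a pool $K$, with $|F|\lesssim n$, and a $(b,R)$-list $P$ drawn from earlier pools. With high probability, one round can achieve either of the following.

(a) With $\lesssim nb^2$ games, it produces a field of $K$ of size $\lesssim R$.

(b) For a prescribed $1\leq\rho\lesssim\sqrt N$, with $\lesssim n(1+b/\rho)^2$ games, it produces a $(1+R/\rho,\rho)$-list contained in $P\cup F$. If $\rho\geq R(\ln N)^C$ with $C$ large enough, this list is a single team.
\end{lemma}

\pf The members of $F$ are the candidates and those of $P$ are the pivots. For (a), every candidate picks every pivot. The clean candidates are those better than the best pivot. They include the best member of $K$, and they form the required field.

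For (b), let $H$ consist of the best $\lceil4\rho\ln N\rceil$ members of $K$. With high probability these teams exist and have rank $\lesssim\rho$. The expected number of teams from earlier pools that are better than the worst member of $H$ is $O(\rho/\ln N)$. So with high probability there are at most $\rho/2$ such teams. If $|F|<|H|$, then $F\subset H$, and any one member of $F$ is a suitable list. Assume therefore that $H\subseteq F$.

Each candidate picks each pivot independently with probability $1/\rho$. With high probability every candidate picks $\lesssim1+b/\rho$ pivots, which gives the stated cost. For a pivot $u$, let $S_u$ consist of $u$ and the clean candidates that picked $u$. The new list is a smallest set $S_u$.

We check that every $S_u$ contains a team of rank $\lesssim\rho$. If $u$ is better than the worst member of $H$, then $u$ itself will do. Otherwise each member of $H$ picks $u$ and is clean with probability at least $1/(2\rho)$, independently of the others. Then $S_u$ misses $H$ with probability at most $N^{-2}$, and a union bound covers all $u$.

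To bound the size, let $u$ be the best pivot. Only $\lesssim R$ teams are better than $u$, and each picks it with probability at most $1/\rho$. Thus $\E(|S_u|-1)\lesssim R/\rho$, and Markov's inequality gives both claims about the size. \done

\subsection{The schedules}

Define
\[
j_1=\sqrt{T/N},\quad n_1=N/j_1,\quad j_2=\sqrt{T/n_1},\quad n_2=\sqrt{n_1/j_2},\quad j_3=\sqrt{T/n_2}.
\]
Here $j_r\geq1$ is the number of pivots that a candidate can afford in round $r$, and $n_r$ is the size of the field after that round. Substitution gives
\begin{equation}\label{ident}
N^{2\nu_0}=n_1,\qquad N^{3\nu_1}=\frac{n_1}{j_2},\qquad N^{5\nu_2}=\frac{n_1}{j_2j_3^2}=\frac{n_2^3}{T}.
\end{equation}

At the start, each pool is a field of itself. For $b\leq\sqrt{Nj_1}$, a random set of $\lceil b\rceil$ members of $K_1$ is a $(b,N/b)$-list with high probability. The first round uses such lists in two ways, each at cost $\lesssim Nj_1^2=T$.
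\begin{itemize}
\item Lemma \ref{screen}(a), with $b=j_1$, reduces $K_4$ and $K_5$ to fields of size $\lesssim n_1$.
\item Lemma \ref{screen}(b), with $b=j_1\rho$, produces an
\begin{equation}\label{list}
(n_1/\rho^2,\ \rho)\text{-list},\qquad\text{for any chosen }1\leq\rho\leq\sqrt{n_1}.
\end{equation}
Using $K_2$ and $K_3$ as candidates, we obtain two such lists at once.
\end{itemize}

For Theorem \ref{all}(a), put $\rho_*=N^{\nu_k}$. We arrange that the last round starts with a $(j_{k+1}\rho_*,\rho_*)$-list and a field of a later pool of size $\lesssim T/j_{k+1}^2$. Lemma \ref{screen}(b), with $\rho=\rho_*(\ln N)^C$, then returns a single team of rank $\lesssim\rho_*$ at cost $\lesssim T$.

For $k=0$, Eq.~(\ref{ident}) gives $j_1\rho_*^2=N$. A random subset of $K_1$ is already the required list, and $K_2$ is the field.

For $k=1$, take $\rho=\rho_*$ in (\ref{list}). By (\ref{ident}), $n_1/\rho_*^2=j_2\rho_*$, as required. The field comes from $K_4$.

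For $k=2$, take $\rho=j_3\rho_*^2$ and $\rho=n_2$ in (\ref{list}). By (\ref{ident}), this gives a $(j_2\rho_*,\,j_3\rho_*^2)$-list and a $(j_2,n_2)$-list. In the second round, the field of $K_4$ screens the first list by Lemma \ref{screen}(b) with $\rho=\rho_*$. The result is a $(j_3\rho_*,\rho_*)$-list. In the same round, the field of $K_5$ screens the second list by Lemma \ref{screen}(a) and shrinks to size $\lesssim n_2$. Both screenings cost $\lesssim n_1j_2^2=T$. This completes part (a).

For part (b) with $k\geq2$, use the first two rounds as above to reduce $K_5$ to a field of size $\lesssim n_2$. With high probability this field contains the best team. If $\nu_2<0$, then $n_2^3\leq T$ by (\ref{ident}), so a single league finishes the competition within budget. If $k\geq3$, note that $n_2\leq\sqrt N$. The two-round group format of Sec.~V then finishes with $\lesssim N^{9/10}$ games, and a single league suffices if the field has bounded size. In each case we take $J=\lceil\ln N\rceil$ in (\ref{group}). Theorem \ref{all} is proved.

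\section{Conclusions}

We have determined the optimal exponents for choosing a champion from win totals, for a fixed upset probability and any fixed number of rounds. The exponents $3$ and $9/5$ are forced by the use of tables, whatever the schedule or rating method. The later exponents of \cite{bh} are optimal for fair elimination. An elimination format can improve on them only by giving up both equal games and the open draw.

Unequal schedules also give much better imperfect champions. With $N^2$ games in one round, the scaling analysis of an ordinary league predicts rank $N^{1/2}$ \cite{bh}, while the optimal exponent is $1/4$. With $N^{3/2}$ games and one preliminary round, it predicts rank $N^{3/8}$, while the optimal exponent is $1/8$.

Theorem \ref{all} determines exponents and leaves the logarithmic factors open. We also do not know whether the factor $\ln^4N$ in Theorem \ref{fair} can be removed. Rules that consult individual results, such as head-to-head tie-breaks, lie outside our model, and it would be interesting to know how many such consultations are needed to change the exponents.

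\end{document}
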